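# Inverse Ackermann Rates in Learning from Snapshots of Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that you must report the label of a data stream at every instant, but may look at the stream only about once per unit of time. For how long will you be wrong? We answer this question for pattern classes in the blind-prediction setting of Devulapalli and Hanneke, in the worst case over the known speed at which the patterns are played. For every binary pattern class with boundedly many possible instances at each position and at least two label sequences, the optimal error up to time $T$ has one of the orders
$$1,\quad \alpha(T),\quad \alpha(T)^2,\quad \alpha(T)^3,\quad\dots,\quad \log^*T,\quad T,$$
where $\alpha$ is the inverse Ackermann function. Each of these rates occurs, and no other does. The rate is determined by the VC dimension and by a new combinatorial quantity, the *nesting rank*. The upper bounds hold for arbitrary instance spaces. In particular, every pattern class of VC dimension $d\ge1$ can be predicted with error $O(d\log^*T)$ from a linear number of snapshots.

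## 1 Introduction

### 1.1 Two Motivating Examples

You operate a water network shaped like a binary tree, and exactly one of its outlets is leaking. At each junction, a meter shows whether water flows through the right-hand pipe. A robot visits the junctions one level at a time, following a timetable that you know. Your control room must display, at every moment, the reading of the meter next to the robot. Radio contact is expensive, so you can call the robot only about once a minute.

The following year, the robot is reprogrammed to traverse the network depth-first. Nothing else changes.

Both problems have VC dimension one, and both have unbounded Littlestone dimension as the network grows. Yet their answers differ. For the worst network and timetable, the best display is wrong for $\Theta(\log^*T)$ of the first $T$ minutes in the first year. In the second year it is wrong for $\Theta(\alpha(T))$ minutes.

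### 1.2 Pattern Classes and Clocks

**Pattern Classes.** A pattern class is a set of labeled sequences [13]. Unlike a concept class, it can constrain the order in which examples appear. Devulapalli and Hanneke [4] introduced learning from snapshots of continuous streams. They asked which pattern classes can be learned in this way, and whether a natural dimension governs the answer.

**Clocks.** A combinatorial dimension records the order of examples but not their durations. We therefore separate the two. The pattern class specifies the order, and a *clock*, known to the learner, specifies the durations. We take the worst case over clocks, just as transductive online learning takes the worst case over known instance sequences. Our upper bounds apply in particular to a continuous pattern class played at its original speed.

### 1.3 Our Contributions

1. **A Complete Classification of Rates.** We define the nesting rank of a pattern class and prove the following.

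   **Theorem 1.1 (Informal Version).** *With a linear number of snapshots, the optimal error up to time $T$ is $\Theta(\alpha(T)^m)$ if the nesting rank is $m<\infty$. It is $\Theta(\log^*T)$ if the rank is infinite and the VC dimension is finite, and $\Theta(T)$ if the VC dimension is infinite.*

2. **Every Rate Occurs.** For each $m$ we construct a class of VC dimension one and rank exactly $m$. The hierarchy is therefore infinite, although no rate lies between the powers of $\alpha(T)$ and $\log^*T$.

3. **Concept Classes on Known Routes.** If the instance stream is known in advance, concept classes have exactly three rates: $1$, $\log^*T$ and $T$. This holds in both frameworks of [4].

The lower bounds require a bound on the number of instances that can appear at a position. Some such condition is necessary, since otherwise one instance can encode the entire future. We do not characterize learnability under a single fixed clock, and we treat the update-and-deploy setting only for known routes.

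### 1.4 Related Work

The closest work is [4]. It shows that the Littlestone dimension [12] characterizes concept classes in the update-and-deploy setting, and that non-trivial concept classes cannot be learned blindly. For pattern classes, it gives an example that requires adaptive queries and studies discrete streams with a finite query budget. It gives no general rates for continuous streams.

In transductive online learning [2], every label is revealed after it is predicted. The possible rates there are $1$, $\log T$ and $T$ [9], also for infinite label spaces [10]. Our learner sees few labels, but it can place a query at the start of a stretch of time on which it would otherwise err. This produces different rates.

Several of our tools have earlier sources.

- The potential in Section 3.1 is a continuous-time relative of the count of shattered subsequences in [10] and of the shattering probabilities in [7, 8]. Blanchard, Edelman, Goel, Narayanan and Yu [3] combine these probabilities into one weighted potential, as we do.
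- Games in which a learner may decline to predict come from [11, 14].
- The recursive subdivision of time in Section 3.2 follows the inverse Ackermann constructions for range queries [1, 15].
- The counting step in Lemma 4.2 is a standard bound on lexicographically decreasing sequences; see [6].

## 2 Learning Framework

### 2.1 Basic Definitions

Let $\mathcal X$ be an instance space and let $\mathcal D$ be $\mathbb N$ or $[0,\infty)$. Elements of $\mathcal D$ are *positions*. A *pattern* is a sequence $(X_s,Y_s)_{s\in\mathcal D}$ in $\mathcal X\times\{0,1\}$ whose label function $s\mapsto Y_s$ is Borel. A *pattern class* $\mathcal P$ is a non-empty set of patterns, and $VC(\mathcal P)$ is the VC dimension of its label functions.

We say that $\mathcal P$ has *bounded instances* if, for some $K$, its patterns show at most $K$ different instances at each position. This holds whenever $\mathcal X$ is finite. It also holds, with $K=1$, when all patterns have the same instance sequence.

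A *clock* is a non-decreasing map $\varphi:[0,\infty)\to\mathcal D$. It turns a pattern into the continuous stream $(X_{\varphi(t)},Y_{\varphi(t)})_{t\ge0}$.

Let $\log^*T$ be the number of applications of $\log_2$ needed to bring $T$ to at most $1$. Writing $f^{(x)}$ for the $x$-fold iterate, define
$$A_0(x)=x+1,\qquad A_{i+1}(x)=A_i^{(x)}(x),\qquad \alpha(T)=\min\{k\ge1:A_k(k)\ge T\}.$$
Thus $A_2(x)=x2^x$. For positive integers $x$, the value $A_i(x)$ is non-decreasing in both $i$ and $x$. Each application of $A_{i+1}$ to a number at least $x$ applies $A_i$ at least $x$ times, so
$$A_i^{(3x)}(x)\le A_{i+2}(x)\qquad(x\ge3).\tag{1}$$
We call the time interval $[2^j,2^{j+1})$ *epoch $j$*.

### 2.2 Blind-Prediction Setting

The learner knows $\mathcal P$, the clock and the horizon $T$. An oblivious adversary fixes a target pattern in $\mathcal P$. The learner chooses each query time from its random seed and its earlier answers. A query at time $t$ reveals $(X_{\varphi(t)},Y_{\varphi(t)})$. The prediction $\hat Y_t$ depends only on $t$, the seed and the answers received before $t$.

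The querying strategy must be linear: for every target and every $t$, the expected number of queries in $[0,t]$ is at most $t$. We count queries in expectation, which also accommodates the uniform sampler of [4].

### 2.3 Integral Mistake-Bounds

The quantity of interest is
$$MB_{\mathcal P}(T)=\sup_{\varphi}\ \inf_{\mathcal A}\ \sup_{P\in\mathcal P}\ \mathbb E\int_0^T\mathbf 1[\hat Y_t\ne Y_{\varphi(t)}]\,dt,$$
where $\mathcal A$ ranges over such learners. Rescaling the clock shows that a budget of $t/\Delta$ queries gives the value $\Delta\,MB_{\mathcal P}(T/\Delta)$.

### 2.4 Nested Trees

A *tree* is a finite rooted tree in which each internal node has a $0$-child, a $1$-child and a position. Positions do not decrease along branches. The class $\mathcal P$ *shatters* the tree if, for each leaf, some pattern has at every internal node on that branch the label given by the direction taken.

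A tree *contains* another if the second embeds in it, preserving positions and the relations "lies in the $y$-subtree of". Shattering passes to contained trees.

**Definition 2.1 (Nested Tree).** Let $D\ge1$. A *$(0,D)$-tree* is a single internal node with two leaves. Given $m\ge0$, define *stacks* of $(m,D)$-trees as follows.

- A stack of height $0$ is a leaf.
- A stack of height $r+1$ is an $(m,D)$-tree, its *top block*, with a stack of height $r$ attached at each leaf. Every position in the attached stacks is at least every position in the top block.

An *$(m+1,D)$-tree* is a stack of height $D$ of $(m,D)$-trees.

A $(1,D)$-tree is just a Littlestone tree of depth $D$ that respects the order of positions. In a $(2,D)$-tree, each node of such a tree is replaced by a whole $(1,D)$-tree, which must finish before anything below it starts.

**Definition 2.2 (Nesting Rank).** The value $\operatorname{rank}(\mathcal P)$ is the supremum of the $m\ge1$ such that $\mathcal P$ shatters an $(m,D)$-tree for every $D$. It is $0$ if there is no such $m$.

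A complete binary tree is *level-separated* if every position on each level is at most every position on the next level. We use two elementary facts.

**(F1)** An $(m,D)$-tree contains an $(m,D')$-tree for each $D'\le D$. If $m\ge1$, the subtree at any node of depth $i<D$ contains an $(m,D-i)$-tree.

For the first claim, shrink the blocks inductively and truncate the stack. For the second, descend through the first $i$ blocks.

**(F2)** The rank is infinite if and only if $\mathcal P$ shatters level-separated trees of every depth. In particular, finite rank implies finite VC dimension.

Indeed, a level-separated tree of depth $D^m$ is an $(m,D)$-tree. Conversely, an $(m,2)$-tree contains a level-separated tree of depth $m+1$. To see this, take one of depth $m$ inside the top block and add the roots of attached blocks as a last level.

We can now state the main result.

**Theorem 2.3.** *Let $\mathcal P$ have bounded instances and at least two distinct label functions. As $T\to\infty$,*
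$$MB_{\mathcal P}(T)=\begin{cases}\Theta(\alpha(T)^m)&\text{if }\operatorname{rank}(\mathcal P)=m<\infty,\\ \Theta(\log^*T)&\text{if }\operatorname{rank}(\mathcal P)=\infty\text{ and }VC(\mathcal P)<\infty,\\ \Theta(T)&\text{if }VC(\mathcal P)=\infty.\end{cases}$$
*The constants may depend on $\mathcal P$. The upper bounds hold without the assumption of bounded instances.*

The bound $MB_{\mathcal P}(T)\le T$ is trivial. Section 3 proves the other upper bounds, and Section 4 proves the lower bounds.

## 3 Upper Bounds: Learning Pattern Classes from Continuous Data Streams

Fix a clock and a horizon $T\ge2$, and suppose that $VC(\mathcal P)\le d$ with $1\le d<\infty$. Our learners ignore instances. We identify each pattern with its label function after the clock is applied, so positions become times. This creates no new kinds of shattered trees, because $\varphi$ maps any such tree to one of the same kind for the original class. For $V\subseteq\mathcal P$, write $V_{t,y}$ for the set of members with label $y$ at time $t$.

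**Sampling.** The learners use a unit Poisson process on $[1,T]\times[0,T]$. To query *with intensity* $\lambda(t)\le T$ means to query at each point $(t,u)$ with $u\le\lambda(t)$. The intensity is determined by the past. For non-negative $g(t)$ determined by the past and the target, the compensation formula gives
$$\mathbb E\sum_{\text{queries }t}g(t)=\mathbb E\int\lambda(t)g(t)\,dt.\tag{2}$$

**Two Reductions.** First, it suffices to use $Ct$ expected queries, for a constant $C$ independent of $T$ and the clock. Rescaling time then restores the budget and multiplies the error by $C$.

Second, we may assume that $\mathcal P$ is finite, since our bounds do not depend on its size. A class of measurable binary functions with finite VC dimension is totally bounded in $L^1$ of any finite measure [5]. Run the learner on a finite subclass that is an $\varepsilon$-net in $L^1[0,T]$, stopping if its version space becomes empty. The runs on the target and on its nearest net element agree unless the Poisson process has a point at a time where they differ. The extra expected error is at most $\varepsilon+T^2\varepsilon$, and the extra expected number of queries is at most $T\varepsilon(T^2+1)$. Both are at most $1$ for small $\varepsilon$. Since there are no queries before time $1$, the budget remains $O(t)$.

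For a finite class, all rules defined below are measurable.

### 3.1 VC Classes Have Error $O(\log^*T)$

> **Question:** For how long can a learner keep its error at $O(d)$?

The answer is exponentially long. Consider an interval $[S,S')$ with $S\ge1$, and a bounded density $\rho\ge0$ on it. Assume that $\int\rho\le\Lambda$, where $\Lambda\ge d$. Define
$$Z_t(V)=\sum_{i=0}^d\ \int_{t<s_1<\dots<s_i<S'}\mathbf 1\big[V\text{ shatters }\{s_1,\dots,s_i\}\big]\prod_{l=1}^i\rho(s_l)\,ds.$$
Here shattering is in the VC sense, and $V$ shatters the empty set exactly when $V\ne\emptyset$. Define $Z_t^+(V)$ in the same way, with $\{t,s_1,\dots,s_i\}$ in place of $\{s_1,\dots,s_i\}$.

Let $V_t$ be the set of patterns consistent with the queries made in $[S,t)$, and put
$$a_y(t)=\frac{Z_t((V_t)_{t,y})}{Z_t(V_t)},\qquad \sigma(t)=\frac{Z_t^+(V_t)}{Z_t(V_t)}.$$
Write $a_*(t)$ for the value of $a_y(t)$ at the true label, and $a_\circ(t)$ for its value at the other label.

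**Lemma 3.1.** *For any querying intensity $\lambda$,*
$$\mathbb E\int_S^{S'}\Big(\lambda\ln\frac1{a_*}+\rho\sigma\Big)\,dt\le d\ln\frac{e\Lambda}{d}.\tag{3}$$
*Moreover, at every time,*
$$\ln\frac1{a_*}+\sigma\ge\max\{1-a_*,\,a_\circ\}.\tag{4}$$

*Proof.* For non-empty $V$, separating the first point of each tuple gives
$$Z_t(V)=1+\int_t^{S'}\rho(s)Z_s^+(V)\,ds.$$
Hence $\ln Z_t(V_t)$ decreases at rate $\rho\sigma$ between queries, and drops by $\ln(1/a_*)$ at a query. It ends at $0$. It starts at no more than $\ln\sum_{i\le d}\Lambda^i/i!\le d\ln(e\Lambda/d)$. Applying (2) proves (3).

If both $V_{t,0}$ and $V_{t,1}$ shatter a set of later times, then $V$ shatters that set together with $t$. Inclusion–exclusion gives $a_*+a_\circ\le1+\sigma$. Together with $\ln(1/a_*)\ge1-a_*$, this proves (4). ∎

**Lemma 3.2.** *Let $n\ge16$ and $dn^3\le S<S'\le\min\{d2^n,T\}$. There is a learner on $[S,S')$ with expected error at most $7d$. It makes at most $2t$ expected queries in $[S,t]$, for every $t$.*

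*Proof.* We use two potentials with the same version space. The *coarse* potential has density $\rho(t)=dn^3/t\le1$. We may take $\Lambda=dn^4$, so the right side of (3) is at most $5d\ln n$.

The *fine* potential has density $\rho'=n$, and its quantities are marked with primes. We may take $\Lambda'=dn2^n$, so its right side is at most $dn$.

Call $t$ *calm* if $\min\{a_0(t),a_1(t)\}\le1/n$, and *doubtful* otherwise. The learner acts as follows.

- At calm times, it predicts a label maximizing $a_y$ and queries with intensity $1$.
- At doubtful times, it predicts a label maximizing $a_y'$ and queries with intensity $n$.

An error at a calm time implies $a_*\le1/n$. By (3) for the coarse potential, the expected duration of such errors is at most $5d$.

An error at a doubtful time implies $a_*'\le a_\circ'$, so the right side of (4) for the fine potential is at least $1/2$. At such times $\lambda=\rho'=n$. By (3), the expected duration of these errors is at most $2d$.

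Finally, $\lambda\ge\rho$ everywhere, so (3) and (4) give $\mathbb E\int\rho\,a_\circ\le5d\ln n$. At doubtful times in $[S,t]$ we have $\rho\,a_\circ\ge dn^2/t$. These times therefore have expected measure at most $5t\ln n/n^2$. The expected number of queries is at most $t+5t\ln n/n\le2t$. ∎

**Theorem 3.3.** *If $VC(\mathcal P)\le d$, then $MB_{\mathcal P}(T)=O(d\log^*T)$, with an absolute constant.*

*Proof.* Put $n_1=18$, $n_{i+1}=2^{n_i/3}$ and $S_i=dn_i^3$, so that $S_{i+1}=d2^{n_i}$. Predict arbitrarily before $S_1$. Then apply Lemma 3.2 on each $[S_i,S_{i+1})$, truncated at $T$.

Since $n_{i+1}/6\ge2^{n_i/6}$, at most $\log^*T$ of these intervals begin before $T$. The expected error is at most $18^3d+7d\log^*T$. Since $S_{i+1}\ge2S_i$, the expected number of queries by time $t$ is at most $6t$. ∎

### 3.2 Classes of Rank $m$ Have Error $O(\alpha(T)^m)$

> **Question:** Can the order of the examples reduce the error below $\log^*T$?

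Lemma 3.2 can finish any late epoch at cost $O(d)$. It is therefore enough to keep the number of epochs containing an error small. We do this in an auxiliary deterministic game.

**The Game.** A *goal* is a family $\mathcal F$ of non-empty subsets of $\mathcal P$ that is closed under supersets. In the game $(V,[a,b),\mathcal F)$, an adversary presents examples $(t,y)$ at increasing times in $[a,b)$, all consistent with one member of $V$.

Given $t$ and the earlier examples, a strategy either predicts a label or *asks*. In both cases $y$ is revealed and $V$ is replaced by $V_{t,y}$. The game is over when $V\notin\mathcal F$ or time $b$ is reached. The *cost* is the number of epochs containing a wrong prediction.

We say that $V$ *carries* a tree in $[a,b)$ towards $\mathcal F$ if two conditions hold. All positions of the tree lie in $[a,b)$, and for each leaf the set of members of $V$ consistent with its branch belongs to $\mathcal F$.

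The first lemma shows that many games can be played at almost the cost of one.

**Lemma 3.4.** *Suppose that $s$ games start together and receive the same examples. Suppose that each has a strategy of cost at most $M$ that asks at most $q(j)$ times up to the end of epoch $j$. Then there is a merged strategy, running until all the games are over, with cost at most $M+1$ and at most $s(q(j)+M+1)$ asks up to the end of epoch $j$.*

*Proof.* Feed every example to every running game, and proceed in rounds. At the start of a round, all strategies whose games are still running are *trusted*. If all trusted strategies predict the same label, predict it. Otherwise ask.

A strategy loses its trust when it errs or its game ends. When none is trusted, predict $0$ until the next epoch boundary, and then begin a new round.

A wrong unanimous prediction removes every trusted strategy. Hence the merged strategy errs only in the last epoch of a round. A game still running at the start of round $r+1$ has had an error in each of the first $r$ rounds, and so in $r$ different epochs. There are therefore at most $M+1$ rounds.

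Each ask either coincides with an ask of one of the $s$ strategies or removes a trusted strategy. The second case occurs at most $s$ times per round. ∎

**Windows.** A *window* of order $0$ is an epoch. A window of order $i+1$ that starts with epoch $j$ is the union of $j$ consecutive windows of order $i$, its *subwindows*. Thus a window of order $i$ starting with epoch $j$ ends at time $2^{A_i(j)}$.

Fix a window $W$ of order $k\ge1$, together with its recursive subdivision.

**Lemma 3.5.** *Let $[a,b)\subseteq W$, and suppose that $V$ carries no $(m+1,D)$-tree in $[a,b)$ towards $\mathcal F$. Then the game $(V,[a,b),\mathcal F)$ has a strategy of cost $M_m=O(k^m)$ that asks $q_m(j)=O((kj)^m)$ times up to the end of epoch $j$. The constants depend only on $m$ and $D$.*

*For $m=0$, the strategy works on any interval, never asks, and makes at most $D$ wrong predictions.*

*Proof.* For $m=0$ we use Littlestone's algorithm. Let $\ell(V,t)$ be the largest depth of a complete tree carried by $V$ in $[t,b)$ towards $\mathcal F$, with value $-1$ if $V\notin\mathcal F$. This is less than $D$ initially and never increases.

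At time $t$, predict a label maximizing $\ell(V_{t,y},t)$. If both values are non-negative, their trees can be joined at $t$, so the smaller value is less than $\ell(V,t)$. The same inequality holds if the smaller value is $-1$. Each wrong prediction therefore decreases $\ell$.

Now let $m\ge1$. For $r\ge0$ and a time $c$, define the goal
$$\mathcal F_{r,c}=\{U:\ U\text{ carries a stack of height }r\text{ of }(m,D)\text{-trees in }[c,b)\text{ towards }\mathcal F\}.$$
Thus $\mathcal F_{0,c}=\mathcal F$, and initially $V\notin\mathcal F_{D,a}$. Attaching stacks to a top block gives the following implication, for $c\ge t$:
$$V\notin\mathcal F_{r+1,t}\ \Longrightarrow\ V\text{ carries no }(m,D)\text{-tree in }[t,\min\{c,b\})\text{ towards }\mathcal F_{r,c}.\tag{5}$$
The premise remains true as $t$ increases and $V$ shrinks.

The strategy runs phases $r=D-1,\dots,0$, stopping whenever its game is over. Phase $r$ starts at a time $t$ with $V\notin\mathcal F_{r+1,t}$. It keeps a current window $B$, initially $W$, and repeats the following step while $B$ has positive order.

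> Let $t$ be the current time. For each subwindow of $B$ whose right endpoint $c$ exceeds $t$, start the game $(V,[t,\min\{c,b\}),\mathcal F_{r,c})$. By (5), the induction hypothesis supplies a strategy for it. Merge these strategies by Lemma 3.4. If all the games are over before $B$ ends, replace $B$ by the subwindow containing the current time.

When $B$ has order $0$, the strategy predicts $0$. In every case, the phase ends when time reaches the right endpoint of $B$.

Suppose that $B$ is replaced by a subwindow with right endpoint $c$. The game belonging to that subwindow is over and has not run out of time, so $V\notin\mathcal F_{r,c}$. Consequently, when the phase ends at time $c$, either $W$ has ended or $V\notin\mathcal F_{r,c}$. For $r\ge1$, the latter is the condition needed to start phase $r-1$. For $r=0$, it says that the game is over.

Each phase uses at most $k$ merges and one final epoch. A merge begun by the end of epoch $j$ involves at most $j$ games, since its window starts with an epoch of index at most $j$. Hence
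$$M_m\le D\big(k(M_{m-1}+1)+1\big),\qquad q_m(j)\le Dkj\big(q_{m-1}(j)+M_{m-1}+1\big).$$
With $M_0=D$ and $q_0=0$, these recurrences give the stated bounds. ∎

**Theorem 3.6.** *If $\operatorname{rank}(\mathcal P)=m<\infty$, then $MB_{\mathcal P}(T)=O(\alpha(T)^m)$.*

*Proof.* Choose $D$ such that $\mathcal P$ shatters no $(m+1,D)$-tree. By (F2), the VC dimension is finite. Let $\mathcal F$ consist of all non-empty subsets of $\mathcal P$.

If $m=0$, query with intensity $1$ from time $1$ onwards, and follow the strategy of Lemma 3.5. By (2), the expected error is at most $D+1$.

Let $m\ge1$ and $k=\alpha(T)$. Choose $j_1\ge15$, depending only on $d$, such that $d(j+1)^3\le2^j$ for all $j\ge j_1$. Let $W$ be the window of order $k$ starting with epoch $j_0=\max\{k,j_1\}$. It ends after time $T$. Before $W$, use the learner of Theorem 3.3, whose error there is $O(k)$.

Inside $W$, take the strategy of Lemma 3.5 for the game $(\mathcal P,W,\mathcal F)$. In each epoch, act as follows.

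1. At times where the strategy would predict, use its prediction and query with intensity $1$.
2. At times where it would ask, predict $0$ and query with intensity $T$.
3. Present the queried examples to the strategy. After its first wrong prediction on such an example, present nothing more in this epoch. Finish the epoch with a fresh copy of the learner of Lemma 3.2, using $n=j+1$ in epoch $j$.

Since $j\ge k$ throughout $W$, we have $q_m(j)=O(j^{2m})=O(2^j)$.

By (2), the expected error in step 1 equals the expected number of wrong predictions on presented examples. There is at most one per epoch, so this is at most $M_m$. Again by (2), the expected time spent in step 2 is the expected number of asks divided by $T$, which is $O(1)$. Step 3 invokes Lemma 3.2 at most $M_m$ times, contributing at most $7dM_m$. The total error is $O(k^m)$.

Up to time $t$, the three steps make at most $t$, $O(t)$ and $6t$ expected queries, respectively. ∎

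## 4 Lower Bounds: Sweeping Faster Than the Learner Can Query

Assume that at most $K$ instances occur at each position.

### 4.1 Sweep Trees

The adversary's basic move is to play many possible points of departure within one epoch, so that the learner cannot inspect them all.

A *sweep* of length $N$ in a tree is a list of internal nodes $u_1,\dots,u_N$, each below the preceding one. It has $N+1$ *exits*. For $i<N$, exit $i$ is the child of $u_i$ that does not lead to $u_{i+1}$. The last two exits are the children of $u_N$.

A *sweep tree* of depth $0$ is a single node, called an *end*. A sweep tree of depth $L+1$ is a sweep with a sweep tree of depth $L$ placed at or below each exit.

Put
$$w(\nu)=(2K)^{\nu+2^{\nu+2}}.$$
A sweep tree is *ordered with initial count $n$* if its sweeps are listed so that:

- each sweep precedes all sweeps below it;
- positions never decrease along the list;
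- the $i$-th sweep has length $w(\nu_i)$, where $\nu_i$ is $n$ plus the total length of the earlier sweeps.

Its *final count* is $n$ plus the total length of all its sweeps.

**Lemma 4.1.** *Suppose that a tree shattered by $\mathcal P$ contains an ordered sweep tree of depth $L$, with initial count $3$ and $J$ sweeps. Then $MB_{\mathcal P}(T)\ge(L-1)/9$ whenever $T\ge2^{J+1}$. If the sweeps are listed in order of depth, the same bound holds whenever $\log^*T\ge3L$.*

*Proof.* Assign to each end a pattern consistent with its branch. We first prune the sweep tree so that snapshots cannot reveal which exit will be taken. We require two properties of each remaining sweep, with positions $s_1,\dots,s_N$.

- **(a)** All patterns below the sweep show the same instance-label pairs at the positions of all earlier sweeps.
- **(b)** For each $i$, all patterns below exits $i+1,\dots,N+1$ show the same pair at $s_i$. The patterns below exit $i$ have the opposite label there.

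*Pruning.* Process the sweeps in reverse order. When the $i$-th sweep is reached, each of its exits leads to a single pattern or to a sweep that already satisfies (a). Each exit therefore determines the pairs shown at all positions of the first $i$ sweeps.

The earlier sweeps allow at most $(2K)^{\nu_i}$ vectors of pairs. Keep the exits with the most common vector. This gives (a) and leaves at least $(2K)^N$ exits, where $N=2^{\nu_i+2}$.

Now repeat the following $N$ times. Select the first remaining exit and its position. Among the later exits, keep those with the most common instance at that position; their labels there already agree. A repetition reduces $x\ge2$ exits to at least $(x-1)/K\ge x/(2K)$. At the end, select one remaining exit as the last exit. The selected exits and positions satisfy (b).

Next, pass through the surviving sweeps in forward order. Shorten the $j$-th survivor to its first $2^{j+2}$ positions and first $2^{j+2}+1$ exits, discarding everything below the other exits. This is possible because $j\le i\le\nu_i$, where $i$ is its original index. Properties (a) and (b) persist.

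*The clock.* Divide epoch $j$ into $2^{j+2}$ cells of length $1/4$. On these cells, play the positions of the $j$-th sweep in order. Extend the clock as a constant before the first sweep and after the last.

Choose the target by taking a uniformly random exit at each sweep. Condition on reaching the sweep of an epoch $j\ge2$, and write $N=2^{j+2}$. By (a), the stream before this epoch is fixed.

For each seed, call the learner's run under exit $N+1$ the *default run*. By (b), it is well defined up to the end of the epoch. Call a cell *free* if the default run makes no query in it. By the budget, the expected number of free cells is at least $N-2^{j+1}=N/2$.

If cell $i$ is free, then (b) shows that the runs under exits $i$ and $N+1$ agree until the end of that cell. Their true labels on it are opposite, so their errors on it sum to $1/4$. Averaging over the exits, the expected error in the epoch is at least
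$$\frac1{N+1}\cdot\frac N2\cdot\frac14\ge\frac19.$$
The target passes through $L-1$ sweeps other than the first, in distinct epochs. This proves the first claim.

For the second claim, let $J_i$ be the number of surviving sweeps in the first $i$ levels. Then $J_1=1$ and
$$J_{i+1}\le J_i+J_i(2^{J_i+2}+1)\le16^{J_i}\le2^{2^{2^{J_i}}}.$$
Hence $\log^*(2^{J_L+1})\le3L-1$, and all the epochs used end before $T$. ∎

### 4.2 Finding Sweep Trees Inside Nested Trees

In a nested tree we cannot choose the order in which different branches are played. We always serve the branch that can finish first. The resulting process takes Ackermann time.

Fix $c=c(K)\ge2$ such that $\nu+w(\nu)\le A_c(\nu)$ for all $\nu\ge3$.

**Lemma 4.2.** *For all $m,k\ge1$ and $n\ge3$ there is a $D$ with the following property. Every $(m,D)$-tree contains an ordered sweep tree of depth $k^m$, with initial count $n$ and final count at most $A_{c+2mk}(n)$.*

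*Proof.* We use induction on $m$. Put $i=c+2(m-1)k$. We first establish a single step.

> **(∗)** For all $\nu\ge3$ and $R\ge1$, if $D$ is large enough, every $(m,D)$-tree contains an ordered sweep tree $G$ of depth $k^{m-1}$, with initial count $\nu$ and final count at most $A_i(\nu)$. Moreover, the subtree at each end of $G$ contains an $(m,R)$-tree whose positions are at least all positions of $G$.

For $m\ge2$, apply the induction hypothesis to the top block and use the attached stacks, together with (F1).

For $m=1$, put $N=w(\nu)$ and take $D\ge N+R$. For a node $u$ of height at least $R$, let $e(u)$ be the largest position of a node of height at least $R$ at or below $u$. Walk $u_0,u_1,\dots,u_N$ from the root, always moving to a child with the smaller value of $e$. The sweep $u_0,\dots,u_{N-1}$ has as exits the node $u_N$ and the siblings of $u_1,\dots,u_N$.

The value of $e$ does not increase along the walk. So every exit $v$ satisfies $e(v)\ge e(u_N)$, which is at least the last position of the sweep. The node attaining $e(v)$ is the root of the required $(1,R)$-tree. This proves (∗).

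*The construction.* We grow the sweep tree in steps. Each end has a number of *lives*, and it is *open* if this number is positive. Initially there is one end, with $k$ lives. Each open end holds a large nested tree whose positions are at least all positions used so far.

In one step, apply (∗) with the current count to the tree held by each open end. Choose the end whose $G$ has the smallest last position, and graft that $G$ onto it. The ends of $G$ receive one life fewer, and they hold the trees supplied by (∗). Every other open end replaces its tree by one of the trees that follow its own $G$. By the choice of the smallest last position, the condition on positions is preserved.

*The count.* The number of ends never exceeds the count. We claim the following by induction on $r$. A sequence of consecutive steps that expands only ends with at most $r$ lives, starting from a count at most $x$, finishes with count at most $A_{i+2r}(x)$.

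For $r=0$ there are no steps. For $r+1$, such a sequence creates no ends with $r+1$ lives, so at most $x$ of its steps expand such ends. Each of these steps applies at most $A_i$ to the count. They divide the sequence into at most $x+1$ pieces covered by the claim for $r$. By (1), the final count is at most
$$A_{i+2r}^{(2x+1)}(x)\le A_{i+2r+2}(x).$$

Thus both the count and the number of steps are at most $A_{i+2k}(n)=A_{c+2mk}(n)$. This bound does not depend on $D$. We can therefore choose $D$ large enough, by iterating the requirement in (∗), for all steps to be possible. When no end is open, every branch has passed through $k$ grafts, and the depth is $k^m$. ∎

### 4.3 Proof of the Lower Bounds in Theorem 2.3

**Rank $0$.** Take two patterns with different labels at some position, and hold the clock at that position. With probability at least $1/2$, the learner makes no query in $[0,1/2]$. One of the two patterns therefore has expected error at least $1/8$.

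**Rank $m$, with $1\le m<\infty$.** For large $T$, put
$$k=\Big\lfloor\frac{\alpha(T)-c-2}{2m}\Big\rfloor,\qquad \kappa=c+2mk.$$
Lemma 4.2 gives an ordered sweep tree of depth $k^m$ with $J\le A_\kappa(3)$ sweeps. Since $\kappa+1<\alpha(T)$,
$$2^{J+1}\le A_2(A_\kappa(3))\le A_{\kappa+1}(3)\le A_{\kappa+1}(\kappa+1)<T.$$
Lemma 4.1 now gives $MB_{\mathcal P}(T)\ge(k^m-1)/9=\Omega(\alpha(T)^m)$.

**Infinite rank.** By (F2), $\mathcal P$ shatters arbitrarily deep level-separated trees. Inside such a tree, construct sweeps in order of depth. To make the next sweep, descend from its exit to the first unused level, and follow any branch through the next $w(\nu)$ levels, where $\nu$ is the current count.

For every $L$, a sufficiently deep tree thus contains an ordered sweep tree of depth $L$ listed in order of depth. Lemma 4.1 gives $MB_{\mathcal P}(T)=\Omega(\log^*T)$.

**Infinite VC dimension.** Choose $N$ so large that $(2K)^{2T+1}e^{-N/8}\le1/4$. Play $N$ shattered positions, each for time $T/N$, and choose a target whose label vector is uniformly random.

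With probability at least $1/2$, the learner makes at most $2T$ queries. For a fixed seed there are at most $(2K)^{2T+1}$ transcripts of that length. Round the predictions of each transcript to their majority label on each of the $N$ cells. By Hoeffding's inequality, the target is within Hamming distance $N/4$ of one of these vectors with probability at most $1/4$.

Hence, with probability at least $1/4$, the learner is wrong on at least half of each of at least $N/4$ cells. This gives $MB_{\mathcal P}(T)\ge T/32$. ∎

## 5 Which Rates Occur?

### 5.1 Pattern Classes Attain Every Rate

Let $U$ be a tree with distinct positions in $\mathbb N$. Define a class $\mathcal C(U)$ with a single instance and one pattern for each leaf. The label at the position of a node $u$ is $1$ exactly when the leaf lies in the $1$-subtree of $u$. All other labels are $0$. This class shatters $U$, and it describes the water network of Section 1.1.

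For a sequence of such trees, place them on disjoint intervals of positions and take the union of their classes. For any two positions, the sets of patterns with label $1$ are nested or disjoint. The union therefore has VC dimension one.

Complete binary trees of all depths, numbered level by level, give a class of infinite rank by (F2). Its rate is $\log^*T$. The class of all binary sequences has rate $T$. It remains to realize each finite rank.

Let $U_{0,D}$ be a single internal node with two leaves. For $m\ge1$, let $U_{m,D}$ be a stack of height $D$ of copies of $U_{m-1,D}$. Each copy occupies an interval of consecutive positions, in its own internal order, and the copies appear in depth-first preorder. Let $\mathcal P_m$ be the union class of $U_{m,1},U_{m,2},\dots$. The depth-first robot corresponds to $\mathcal P_1$.

**Theorem 5.1.** *For every $m\ge0$, $\operatorname{rank}(\mathcal P_m)=m$.*

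*Proof.* Each $U_{m,D}$ is an $(m,D)$-tree, so the rank is at least $m$. We claim that $\mathcal C(U_{m,D})$ shatters no $(m+1,2m+2)$-tree.

The claim implies the theorem. In a tree shattered by $\mathcal P_m$, the $1$-subtree of the root involves only one class $\mathcal C(U_{m,D})$. By (F1), $\mathcal P_m$ then shatters no $(m+1,2m+3)$-tree.

For $m=0$ the claim holds because the class has only two patterns. Let $m\ge1$, write $U=U_{m,D}$, and suppose that such a tree is shattered. Identify its positions with nodes of $U$. If one of its nodes has position $u$, then every position in that node's $1$-subtree lies in the $1$-subtree of $u$ in $U$. Indeed, no other position can split patterns that all have label $1$ at $u$.

Let $G$ be the top block of the shattered tree, and let $e$ be the largest position in $G$. Let $B^*$ be the copy of $U_{m-1,D}$ containing $e$, and let $z$ be its root. Each position of $G$ is at most $e$, and has a descendant in $U$ at position at least $e$, supplied by an attached stack. By the preorder arrangement, all positions of $G$ lie in the chain of copies leading from the root of $U$ to $B^*$.

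Let $u$ be the root of $G$, and let $u'$ be its $0$-child in $G$. The node $z$ cannot lie in the $1$-subtrees of both $u$ and $u'$ in $U$. Otherwise the later position $u'$ would lie in the $1$-subtree of $u$, and no pattern would have label $0$ at $u$ and label $1$ at $u'$.

Choose $v\in\{u,u'\}$ whose $1$-subtree in $U$ avoids $z$, and let $B$ be the copy containing $v$. That subtree meets no later copy in the chain. Hence all positions in the $1$-subtree of $v$ in $G$ lie in $B$.

By (F1), this subtree of $G$ contains an $(m,2m)$-tree. But the restriction of $\mathcal C(U)$ to the positions of $B$ is a copy of $\mathcal C(U_{m-1,D})$. This contradicts the claim for $m-1$. ∎

### 5.2 Concept Classes Attain Only Three

Let $H\subseteq\{0,1\}^{\mathcal X}$. A *route* is a map $x:[0,\infty)\to\mathcal X$ such that $h\circ x$ is Borel for all $h\in H$. It defines the pattern class $\{(x(t),h(x(t)))_{t\ge0}:h\in H\}$.

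When the route is known, a deployed predictor evaluated at $(x(t),t)$ is simply a function of $t$. The blind-prediction and update-and-deploy settings therefore coincide.

**Corollary 5.2.** *Suppose that $|H|\ge2$. In the worst case over known routes, the optimal error up to time $T$ is*

- *$\Theta(1)$ if $LD(H)<\infty$;*
- *$\Theta(\log^*T)$ if $LD(H)=\infty$ and $VC(H)<\infty$;*
- *$\Theta(T)$ if $VC(H)=\infty$.*

*Proof.* The class of any route has VC dimension at most $VC(H)$, and it shatters no $(1,D)$-tree with $D>LD(H)$. Theorems 3.3 and 3.6 give the upper bounds, uniformly over routes.

For the lower bounds, we apply Theorem 2.3 to a sequence of instances, since playing that sequence with any clock gives a route. In the first case, use an instance on which two concepts disagree. In the second, list the nodes of Littlestone trees of every depth, each level by level; the resulting class has infinite rank by (F2). In the third, list shattered sets of every size. ∎

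The powers of $\alpha(T)$ thus arise only when the order of the examples is constrained, which is what pattern classes were introduced to express.
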